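# Generic Strong Duality for Convex Vector Optimization with Balanced Voting Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

In a variable ordering structure proposed for image registration, two points are compared by a weighted vote among the objective functions, with weights depending on the objective values. Optimal points need not exist even for convex problems, so we admit lotteries. The searches for minimal and for nondominated lotteries then form a primal and a dual problem.

We prove that there is no duality gap for a residual set of smooth strongly convex problems in $n\ge2$ variables. We assume that the feasible set is compact, convex and contains the unconstrained Pareto set, and that the margin of a vote is evaluated by a continuous, odd, nondecreasing score. The weights must be continuous, and none may exceed the sum of any $r$ others, where $r$ is less than the number of objectives and $n\ge\max\{r+1,2r-2\}$. It follows that one of the two optimality notions can be met to any accuracy by a finite lottery.

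Simple majority rule is included. Thus the two-candidate spatial voting game on such a set generically has a value, for all $n\ge2$ and any number of at least two voters. We prove the same for Euclidean preferences with distinct ideal points, no three collinear. If moreover $n=2$ and the number of voters is odd, an exact mixed equilibrium exists.

**Key Words:** Vector optimization, variable ordering structure, voting cone, duality, maximal lottery, spatial voting.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C46, 91A05, 91B12.

## 1 Introduction

We study vector optimization problems whose objective functions decide between two points by voting. The ordering cone at a point $y$ of the objective space is
$$\mathcal D(y)=\Big\{d\in\mathbb R^m\ \Big|\ \sum_{i=1}^m w_i(y)\operatorname{sgn}(d_i)\ge0\Big\}.\tag{1}$$
Wacker [15] introduced these cones to combine similarity measures in medical image registration. They are the main motivation for Eichfelder's theory of variable ordering structures [6]. That theory treats nondominated elements in the sense of Yu [16] and minimal elements as in [2], and it connects the two notions by duality.

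However, the existence theorems of [6] need a linear functional that is positive on all ordering cones, and the Lagrange duality needs convex cones. The cones (1) generally satisfy neither requirement. Nor can this be repaired by a better proof, since majority comparisons usually have no optimal point [12].

For finitely many alternatives and fixed weights, the classical remedy is a maximal lottery [8], which exists by the minimax theorem. On a continuum of alternatives the vote is discontinuous wherever an objective is tied. Sion and Wolfe [14] showed that discontinuities of this kind can destroy the minimax equality.

With constant weights, this is the existence problem for mixed strategies in the spatial model of elections. Kramer [10] treated a continuum of voters. Duggan [4] proved existence for three voters and gave an example with nine voters in which his sufficient condition fails. Duggan and Jackson [5] obtained equilibria when the behavior of indifferent voters is chosen as part of the solution. The closest work is that of Barelli, Govindan and Wilson [1]. They obtain a value and equilibria by means of suitable tie-breaking rules. Their assumptions hold for generic preferences if the dimension exceeds the number of voters or if the electorate is sufficiently large.

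Our main result, Theorem 3.3, gives the minimax equality for generic smooth strongly convex objectives without relating their number to the dimension. It holds for every tie-breaking rule and allows variable weights. It requires a feasible set containing the unconstrained Pareto set, a balance condition on the weights, and a continuous score. For simple majority in dimension $n\ge2$, the last two requirements are automatic. In general we obtain $\varepsilon$-optimal lotteries for every $\varepsilon>0$, and we prove exact optimality only in two special cases.

Some of our tools are familiar. Games in which all ties favor one player are used in [1]. Perturbing strategies at ties is standard in the theory of discontinuous games [3, 4, 13], and transversality has long been applied to voting [11]. The step we add is to coordinate the perturbations at all tied points. We do this by a matching argument for generic objectives and by a reflection for distance functions.

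Section 2 introduces the two problems and bounds their gap. Section 3 proves the generic duality theorem. Section 4 treats distance functions and linear scores under an explicit regularity condition. Section 5 derives the existence results.

## 2 Optimal lotteries and the role of ties

### 2.1 Voting cones and optimality notions

Let $1\le r\le m-1$. We call $\omega\in\mathbb R^m_+$ *$r$-balanced* if $\omega_i\le\sum_{j\in C}\omega_j$ whenever $|C|=r$ and $i\notin C$. Equal weights are $1$-balanced, and weights in $[1,r]$ are $r$-balanced.

**Assumption 2.1.**

* *Each component $f_i$ of $f\colon\mathbb R^n\to\mathbb R^m$ is continuously differentiable, strictly convex and has a minimizer $a_i$.*
* *The set $S\subset\mathbb R^n$ is compact and convex and contains all Pareto optimal points of $f$ on $\mathbb R^n$.*
* *The map $w\colon\mathbb R^m\to\mathbb R^m_+$ is continuous and has $r$-balanced values, for a fixed $r\in\{1,\dots,m-1\}$.*
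* *The score $\psi\colon\mathbb R\to\mathbb R$ is continuous, odd and nondecreasing.*

For $x,z\in S$ put
$$V(x,z):=\sum_{i=1}^m w_i(f(x))\operatorname{sgn}\big(f_i(z)-f_i(x)\big),\qquad K(x,z):=\psi(V(x,z)).$$
With constant weights, $\psi$ is evaluated at only finitely many numbers. In that case the assumption also covers the *majority score* $\psi=\operatorname{sgn}$.

As discussed in [6, Section 2.1], a cone can be replaced by its pointed part. For (1) this part consists of $0$ and the vectors satisfying the strict inequality. With respect to these pointed cones, $\bar x$ is minimal if and only if $V(\bar x,z)\ge0$ for all $z\in S$. It is nondominated if and only if $V(x,\bar x)\le0$ for all $x\in S$.

**Example 2.2.** Let $a_1,a_2,a_3$ be the vertices of a triangle, $f_i(x)=\|x-a_i\|^2$ and $w\equiv(1,1,1)$. Every $x$ lies outside some side of the triangle, and its projection onto that side improves two objectives. So there is neither a minimal nor a nondominated point.

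A *lottery* is a Borel probability measure on $S$. It is *finite* if its support is finite. A lottery in an argument of $K$ denotes integration with respect to it.

**Definition 2.3.** *Let $\varepsilon\ge0$. A lottery $p$ is* $\varepsilon$-minimal *if $K(p,z)\ge-\varepsilon$ for all $z\in S$. A lottery $q$ is* $\varepsilon$-nondominated *if $K(x,q)\le\varepsilon$ for all $x\in S$.*

### 2.2 A primal and a dual problem

Let $T(x,z):=\{i\mid f_i(x)=f_i(z)\}$ be the set of tied objectives. Strict convexity gives
$$\langle\nabla f_i(x),z-x\rangle<0\qquad\text{for }x\ne z,\ i\in T(x,z).\tag{2}$$

For $\sigma\in\{-1,1\}^m$, define $K^\sigma(x,z)$ like $K(x,z)$, but with the sign $\sigma_i$ in place of $0$ for each $i\in T(x,z)$. We write $K^+$ and $K^-$ for $\sigma=(1,\dots,1)$ and $\sigma=(-1,\dots,-1)$. Then $K^-\le K\le K^+$. The function $K^+$ is upper semicontinuous, $K^-$ is lower semicontinuous, and both are bounded.

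The primal and the dual value are
$$v^-:=\sup_{p\text{ finite}}\ \inf_{z\in S}K^-(p,z),\qquad v^+:=\inf_{q\text{ finite}}\ \sup_{x\in S}K^+(x,q).$$
The first problem seeks a minimal lottery and the second a nondominated one. In both, every tie is counted against the lottery. Since $K^-(p,q)\le K^+(p,q)$, we have weak duality, $v^-\le v^+$.

We say that *strong duality* holds if $v^-=v^+$. In that case every zero-sum game with a Borel payoff between $K^-$ and $K^+$ has this value. In particular, it is irrelevant whether tied objectives abstain or toss coins.

**Example 2.4.** In Example 2.2 let $a_2$ instead lie strictly between $a_1$ and $a_3$, and let $\psi=\operatorname{sgn}$. Then $K^+(a_2,z)=1$ and $K^-(x,a_2)=-1$ for all $x,z$. Hence $v^-=-1$ and $v^+=1$, so Assumption 2.1 alone does not imply strong duality.

A *descent direction* at $x$ for an index set $C$ is a vector $\xi$ with $\langle\nabla f_i(x),\xi\rangle<0$ for all $i\in C$. Let $\Sigma(x)$ consist of all $\sigma\in\{-1,1\}^m$ for which $\{i\mid\sigma_i=1\}$ has a descent direction at $x$.

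A *perturbation rule* assigns to each $x\in S$, in a Borel measurable way, a probability distribution $\nu_x$ on $\Sigma(x)$. Its *gain* is
$$\Delta(x,z):=\mathbb E_{\sigma\sim\nu_x}K^\sigma(x,z)-\mathbb E_{\tau\sim\nu_z}K^{-\tau}(x,z).$$

**Lemma 2.5.** *Under Assumption 2.1 there are lotteries $\bar p,\bar q$ with*
$$K^-(x,\bar q)\le v^-,\qquad K^+(\bar p,z)\ge v^+\qquad\text{for all }x,z\in S.\tag{3}$$
*Any such lotteries satisfy*
$$K^\sigma(x,\bar q)\le v^-\ \text{ for }\sigma\in\Sigma(x),\qquad K^{-\tau}(\bar p,z)\ge v^+\ \text{ for }\tau\in\Sigma(z).\tag{4}$$
*Consequently, for every perturbation rule,*
$$\iint\Delta(x,z)\,d\bar p(x)\,d\bar q(z)\le v^--v^+\le0.\tag{5}$$

*Proof.* We use the following case of Fan's minimax theorem [7]. If $F$ is biaffine on $P\times Q$, where $P$ is compact and convex and $Q$ is convex, and if $F$ is upper semicontinuous in the first variable, then $\max_P\inf_QF=\inf_Q\max_PF$.

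Let $P$ be the set of all lotteries with the weak topology and $Q$ the set of finite lotteries. Applying the theorem to $K^+$ gives $\bar p$. Applying it to $-K^-$ with the arguments exchanged gives $\bar q$.

Let $\sigma\in\Sigma(x)$ and $C=\{i\mid\sigma_i=1\}$. There is $u\in\mathbb R^n$ with $f_i(u)<f_i(x)$ for all $i\in C$. The sublevel sets of each $f_i$ are compact. Minimizing $\sum_if_i$ subject to $f\le f(u)$ therefore lets us take $u$ Pareto optimal, and hence in $S$.

The points $x_k=x+(u-x)/k$ lie in $S$ and satisfy $f_i(x_k)<f_i(x)$ for $i\in C$. By continuity of $f$, $w$ and $\psi$,
$$\liminf_{k\to\infty}K^-(x_k,z)\ge K^\sigma(x,z)\qquad\text{for every }z\in S.$$
Fatou's lemma gives the first part of (4). The same construction at $z$ gives $\limsup_kK^+(x,z_k)\le K^{-\tau}(x,z)$, and thus the second part. Averaging (4) over the rule and integrating yields (5). $\square$

### 2.3 Breaking ties by small moves

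By (5), strong duality follows if we find rules whose integrated gain is nonnegative up to an arbitrarily small error. We build them from pairs of almost opposite moves. At the minimizers we need the following condition.

**(R)** For each $i$, any at most $r+1$ of the vectors $\nabla f_j(a_i)$, $j\ne i$, are linearly independent.

In particular, (R) implies that the $a_i$ are distinct.

Given $x\in S$ and $\xi\in\mathbb R^n$, put $\pi_i:=-\operatorname{sgn}\langle\nabla f_i(x),\xi\rangle$ for all $i$ with $x\ne a_i$. We say that $\pi$ *secures* the indices with $\pi_i=0$. We call $\pi$ a *pattern at $x$* if the secured indices have a descent direction $\eta$. A pattern determines two sign vectors
$$\pi_i^\pm:=\begin{cases}\pm\pi_i&\text{if }\pi_i\ne0,\\ 1&\text{if }i\text{ is secured},\\ -1&\text{if }x=a_i.\end{cases}$$
Both belong to $\Sigma(x)$, as the directions $\pm\xi+t\eta$ with small $t>0$ show. The *law* of $\pi$ gives probability $1/2$ to each of them. The pattern $-\pi$ has the same law.

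**Definition 2.6.** *Patterns $\pi$ at $x$ and $\rho$ at $z$ are* compatible *if, possibly after replacing $\rho$ by $-\rho$, every $r$-balanced $\omega$ satisfies*
$$\sum_{i\in T(x,z)}\omega_i(\pi_i^++\rho_i^+)\ge0\quad\text{and}\quad\sum_{i\in T(x,z)}\omega_i(\pi_i^-+\rho_i^-)\ge0.\tag{6}$$

Since $\psi$ is nondecreasing, (6) gives $K^{\pi^\pm}(x,z)\ge K^{-\rho^\pm}(x,z)$. So if $\nu_x$ and $\nu_z$ are the laws of compatible patterns, then $\Delta(x,z)\ge0$. The definition is symmetric, so also $\Delta(z,x)\ge0$.

**Lemma 2.7.** *Suppose that Assumption 2.1 and (R) hold.*

**(a)** *Let $x\ne z$. Patterns $\pi$ at $x$ and $\rho$ at $z$ are compatible if the products $\pi_i\rho_i$, $i\in T(x,z)$, are all nonnegative or all nonpositive. This is the case if at most one index of $T(x,z)$ is secured by neither pattern.*

**(b)** *A pattern at $x$ is compatible with itself if $x\notin\{a_1,\dots,a_m\}$ or if it secures at least $r$ indices.*

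**(c)** *If a pattern $\pi$ at $a_i$ secures no index, then some pattern $\pi'$ at $a_i$ secures exactly $r$ indices and agrees with $\pi$ on the others.*

*Proof.* (a) By (2), $\pi_i$ and $\rho_i$ are defined for all $i\in T(x,z)$. We may assume $\pi_i\rho_i\le0$ there. Then every term in (6) is nonnegative.

(b) Take $\rho=-\pi$. Each sum in (6) has the term $2\omega_j$ for every secured $j$ and the term $-2\omega_i$ if $x=a_i$. All other terms vanish.

(c) Consider the polyhedral cone
$$\{\xi\mid\pi_j\langle\nabla f_j(a_i),\xi\rangle\le0\text{ for all }j\ne i\}.$$
It has nonempty interior, and by (R) its lineality space has codimension at least $r$. It therefore has a face of codimension $r$. The gradients orthogonal to a relative interior point of this face span a space of dimension $r$. By (R) there are exactly $r$ of them. They are linearly independent and so have a descent direction. The chosen point defines $\pi'$. $\square$

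## 3 Duality for generic objective functions

We first measure how freely the objectives can be changed at a point. Let $d(x)$ be the largest $d\in\{1,\dots,n\}$ with the following two properties, and let $d(x)=0$ if there is none.

* **(D1)** Any at most $d$ of the gradients $\nabla f_1(x),\dots,\nabla f_m(x)$ are linearly independent.
* **(D2)** If $d<n$, any $d+2$ of these gradients span a space of dimension at least $d+1$.

In particular $d(a_i)=0$. We call $f$ *regular* if it satisfies the next two conditions.

* **(G1)** For each $i$, any at most $n$ of the vectors $\nabla f_j(a_i)$, $j\ne i$, are linearly independent.
* **(G2)** Every finite set $B\subset\mathbb R^n$ satisfies $\ \sum_{i=1}^m\big(|B|-|f_i(B)|\big)\le\sum_{b\in B}d(b)$.

The left side of (G2) counts the equations needed to describe the ties within $B$.

Let $\mathcal F$ be the set of smooth maps $\mathbb R^n\to\mathbb R^m$ with strongly convex components. It is open in the Whitney $C^\infty$ topology, and so it is a Baire space [9, Chapter II, §3].

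**Lemma 3.1.** *The regular maps form a residual, and hence dense, subset of $\mathcal F$.*

*Proof.* To $s$ distinct points $x_1,\dots,x_s$ associate the multijet $(x_l,f(x_l),f'(x_l))_{l\le s}$. By the multijet transversality theorem [9, Theorem II.4.13], the resulting map is transversal to any given submanifold for a residual set of $f$. If the submanifold has codimension greater than $ns$, this means that it is avoided. The same conclusion holds for a semialgebraic set of such codimension, which is a finite union of submanifolds.

The $k\times n$ matrices of rank at most $t$ have codimension $(k-t)(n-t)$. A violation of (G1) requires one zero gradient and a dependence among at most $n$ others. This has codimension at least $n+1$, with $s=1$.

Next suppose $d(x)=d<n$. Then $d+1$ violates (D1) or (D2). In the first case at most $d+1$ gradients are dependent, which has codimension at least $n-d$. In the second case $d+1<n$, and some $d+3$ gradients have rank at most $d+1$. This has codimension $2(n-d-1)\ge n-d$. Thus prescribing $d(x)=d$ always costs codimension at least $n-d$.

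Now prescribe, for $s$ points, the numbers $d_l=d(x_l)$ and for each $i$ a partition into $t_i$ classes of equal $f_i$-value. Values and derivatives are separate jet coordinates, so these conditions have codimension at least
$$\sum_i(s-t_i)+\sum_l(n-d_l).$$
If the data violate (G2), this number exceeds $ns$. There are only countably many choices of data, and the assertion follows. $\square$

The next lemma is the central step.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds, $f$ is regular and $n\ge\max\{r+1,2r-2\}$. For every finite $B\subset S$ one can choose a pattern at each point of $B$ such that any two of them are compatible and each is compatible with itself.*

*Proof.* Condition (R) follows from (G1).

We also note that any index set $C$ with $|C|<d(b)$ is exactly the secured set of some pattern at $b$. Indeed, by (D1) its gradients are independent and their span contains no other gradient. So we can choose $\xi$ orthogonal to these gradients and to no other.

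*Step 1: Assigning owners.* A *level* is a pair $(i,t)$ with $t\in f_i(B)$. Each $b\in B$ lies on the $m$ levels $(i,f_i(b))$. By (G2), any $B'\subset B$ meets at least $\sum_{b\in B'}(m-d(b))$ levels.

Apply Hall's marriage theorem with $\max\{m-d(b),0\}$ copies of each $b$. It assigns to each $b$ this many of its levels, with no level assigned twice. Assign each remaining level to any point on it. Every level now has an *owner*, and
$$N_b:=\{i\mid b\text{ does not own }(i,f_i(b))\}\quad\text{satisfies}\quad|N_b|\le d(b).$$

*Step 2: Preliminary patterns.* Call $b$ *full* if $|N_b|=d(b)\ge1$. For each full $b$ we select an index $j(b)\in N_b$ and denote the owner of the corresponding level by $b^*$.

Call a full point *branching* if its levels with indices in $N_b$ have at least two different owners. A branching point can choose among at least two unordered pairs $\{b,b^*\}$, and each pair is available to at most two points. By Hall's theorem we can make the selection so that different branching points use different pairs.

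Now choose the patterns as follows.

* At a minimizer $b=a_i$ we have $N_b=\emptyset$. Take a pattern securing $r$ indices, which exists by Lemma 2.7(c).
* At a full point, take a pattern securing exactly $N_b\setminus\{j(b)\}$.
* At every other point, take a pattern securing exactly $N_b$. If $d(b)=0$, this set is empty and a generic $\xi$ will do.

Let $b\ne c$, and let $i\in T(b,c)$ be secured at neither point. At least one of the two points does not own the common level, so $i=j(b)$ or $i=j(c)$. By Lemma 2.7(a) the two patterns are compatible unless there are two such indices.

In that case we call $\{b,c\}$ *critical*. Both points are then full, and the two indices are $j(b)\ne j(c)$. Since $j(b)$ is not secured at $c$, it does not belong to $N_c$. Hence $b^*=c$, and likewise $c^*=b$. It follows that different critical pairs are disjoint and that each contains a point that is not branching.

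*Step 3: Repairing a critical pair.* Let $\{b,c\}$ be critical, with $b$ not branching. Then $c$ owns all levels of $b$ with indices in $N_b$. We keep the pattern $\rho$ at $c$ and replace the pattern at $b$.

The indices of $T(b,c)$ not secured by $\rho$ form the set
$$U=N_b\cup\{j(c)\},\qquad|U|=d(b)+1.$$
By (2), $c-b$ is a descent direction for $U$ at $b$. We distinguish three cases.

(i) Suppose the gradients $\nabla f_i(b)$, $i\in U$, are independent, or $\rho$ is constant on $U$. Then a nonempty open set of directions $\xi$ gives $\pi_i=\rho_i$ on $U$. Choose one that is orthogonal to no gradient. Lemma 2.7(a) applies.

(ii) Suppose these gradients are dependent and $d(b)<n$. By (D1) and (D2), their span has dimension $d(b)$ and contains no other gradient. Since $U$ has a descent direction, some pattern at $b$ secures exactly $U$. Again Lemma 2.7(a) applies.

(iii) In the remaining case $d(b)=n$, and $\rho$ takes both signs on $U$. After replacing $\rho$ by $-\rho$ if necessary, the set $P=\{i\in U\mid\rho_i=1\}$ satisfies
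$$|P|\ge\lfloor n/2\rfloor+1\ge r.$$
Choose $k\in U\setminus P$. Choose a second index $j\in U\setminus P$ if there is one, and otherwise choose $j\in P$. Put $C=U\setminus\{j,k\}$. Either $C\supset P$ or $|C\cap P|=n-1$, so in both cases $|C\cap P|\ge r$.

Since $|C|=n-1<d(b)$, there is a pattern $\pi$ at $b$ securing exactly $C$. Choose its sign so that $\pi_j=-\rho_j$. Every term of the second sum in (6) is nonnegative, because $\rho_k^-=1$. In the first sum only the term with index $k$ can be negative. That sum is at least
$$2\sum_{i\in C\cap P}\omega_i-2\omega_k\ge0.$$
Thus $\pi$ and $\rho$ are compatible.

*Step 4: The repairs do not interfere.* Perform Step 3 once for each critical pair. Let $b$ be a modified point with partner $c$, and let $e\in B\setminus\{b,c\}$. Every level of $b$ is owned by $b$ or $c$, so $T(b,e)\subset N_e$.

If $e$ was not modified, its pattern secures all but at most one index of $T(b,e)$. It is therefore compatible with every pattern at $b$. If $e$ was modified, all its levels with indices in $N_e$ are owned by its own partner, which is neither $b$ nor $c$. Then $T(b,e)=\emptyset$.

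Finally, no minimizer was modified. So every pattern is compatible with itself by Lemma 2.7(b). $\square$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and $n\ge\max\{r+1,2r-2\}$. If $f$ is regular, then strong duality holds. In particular, it holds for all $f$ in a residual subset of $\mathcal F$ that does not depend on $S$, $w$ or $\psi$.*

*Proof.* Take $\bar p,\bar q$ as in (3) and put $\mu=\bar p+\bar q$. For each $i$ the set
$$A_i:=\{t\in\mathbb R\mid\mu(f_i^{-1}(t))>0\}$$
is countable. Let $J(x):=\{i\mid f_i(x)\in A_i\}$. By Fubini's theorem,
$$T(x,z)\subset J(x)\cap J(z)\qquad\text{for }(\bar p\otimes\bar q)\text{-almost all }(x,z).\tag{7}$$

Call $x\in S$ *free* if $J(x)$ has a descent direction at $x$, and let $B_\infty$ be the set of all other points of $S$. By (2), a point $x\in B_\infty$ is determined by $J(x)$ and the values $f_i(x)\in A_i$, $i\in J(x)$. Hence $B_\infty$ is countable.

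Fix a finite set $B\subset B_\infty$ and define a perturbation rule as follows.

* At a free point $x$, use the sign vector that equals $1$ exactly on $J(x)$.
* On $B$, use the laws of the patterns from Lemma 3.2.
* On $B_\infty\setminus B$, use $(-1,\dots,-1)$.

This rule is Borel measurable. Consider a pair $(x,z)$ satisfying the inclusion in (7). If $x$ is free, the first term of $\Delta(x,z)$ equals $K^+(x,z)$. If $z$ is free, the subtracted term equals $K^-(x,z)$. In either case $\Delta(x,z)\ge0$. By Lemma 3.2 we also have $\Delta\ge0$ on $B\times B$.

With $L$ a bound for $|K^+|$ and $|K^-|$, inequality (5) now gives
$$0\le v^+-v^-\le2L\,\mu(B_\infty\setminus B).$$
Letting $B$ increase to $B_\infty$ completes the proof. $\square$

Equal weights require only $n\ge2$. For $n=6$ and $m\ge5$, the theorem allows every continuous weight map with values in $[1,4]^m$.

## 4 Duality for distance functions and for linear scores

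A generic statement says nothing about a specific family such as Euclidean distances. In this section we replace regularity by the finite condition (R).

Let $\xi$ be a standard Gaussian vector. At a given point $x$ it almost surely defines a pattern $\pi$ without secured indices. Denote the distribution of $\pi^+$ by $\gamma_x$. By symmetry, this is also the distribution of $\pi^-$.

The *Gaussian rule* is defined as follows. For $x\notin\{a_1,\dots,a_m\}$ put $\nu_x=\gamma_x$. At $x=a_i$, replace $\pi$ by a pattern $\pi'$ from Lemma 2.7(c), and then draw from the law of $\pi'$. Since $\gamma_x$ depends continuously on $x$ away from the minimizers, the rule is measurable.

We have $(\pi')^\pm\ge\pi^\pm$ componentwise. Thus $\nu_x$ *dominates* $\gamma_x$, in the sense that it gives at least the same expectation to every nondecreasing function.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $f_i(x)=\|x-a_i\|^2$, and that any at most $r+2$ of the points $a_i$ are affinely independent. Then strong duality holds.*

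*Proof.* The hypothesis is exactly (R). We use the Gaussian rule. Conditioning on $\xi$ and applying Lemma 2.7(b) gives $\Delta(x,x)\ge0$ for all $x$.

Let $x\ne z$. The reflection in the hyperplane bisecting the segment $[x,z]$ exchanges $x$ and $z$ and fixes every $a_i$ with $i\in T(x,z)$. Its linear part is therefore an orthogonal map sending $a_i-x$ to $a_i-z$ for all these $i$ at once. Hence the random vectors
$$\big(\operatorname{sgn}\langle a_i-x,\xi\rangle\big)_{i\in T(x,z)}\quad\text{and}\quad\big(-\operatorname{sgn}\langle a_i-z,\xi\rangle\big)_{i\in T(x,z)}$$
have the same distribution. This means that
$$\mathbb E_{\sigma\sim\gamma_x}K^\sigma(x,z)=\mathbb E_{\tau\sim\gamma_z}K^{-\tau}(x,z).$$
Passing to dominating distributions cannot decrease the left side or increase the right side. Thus
$$\Delta(x,z)\ge0\quad\text{whenever }x\ne z\text{ and }\nu_x,\nu_z\text{ dominate }\gamma_x,\gamma_z.\tag{8}$$
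The assertion follows from (5). $\square$

After a linear change of variables and a shift of the objective values, the theorem also covers least squares objectives $\|Ax-b_i\|^2$ with a common injective matrix $A$, under the same condition on their minimizers.

For a linear score only the individual signs matter, and no reflection is needed.

**Theorem 4.2.** *Suppose that Assumption 2.1 and (R) hold and that $\psi(t)=t$. Then strong duality holds, and with $v:=v^-=v^+$ any lotteries as in (3) satisfy*
$$K(x,\bar q)\le v\le K(\bar p,z)\qquad\text{for all }x,z\in S.$$

*Proof.* Use the Gaussian rule, and let $\omega$ be $r$-balanced. We claim that
$$\mathbb E_{\sigma\sim\nu_x}\sum_{i\in T(x,z)}\omega_i\sigma_i\ge0\qquad\text{for all }x,z\in S.$$
We have $\mathbb E\sigma_i\ge0$ unless $x=a_i$. If $x=a_i$ and $i\in T(x,z)$, then $z=x$, and the $r$ secured indices outweigh the index $i$. This proves the claim.

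Apply the claim at $x$ and at $z$, in both cases with $\omega=w(f(x))$. By linearity,
$$\mathbb E_{\sigma\sim\nu_x}K^\sigma(x,z)\ge K(x,z)\ge\mathbb E_{\tau\sim\nu_z}K^{-\tau}(x,z).$$
Now (5) gives $v^-=v^+$, and (4) gives the stated inequalities. $\square$

## 5 Existence results

Strong duality yields an alternative between the two optimality notions.

**Theorem 5.1.** *Suppose that the hypotheses of Theorem 3.3, 4.1 or 4.2 hold. Then at least one of the following statements is true.*

**(a)** *For every $\varepsilon>0$ there is a finite $\varepsilon$-minimal lottery.*

**(b)** *For every $\varepsilon>0$ there is a finite $\varepsilon$-nondominated lottery.*

*The lotteries can be chosen to keep their guarantee when all ties are counted against them. If $w_i(y)=\varphi_i(y_i)$ with all $\varphi_i$ nonincreasing, then (a) holds. If all $\varphi_i$ are nondecreasing, then (b) holds.*

*Proof.* Let $v=v^-=v^+$. By the definitions of these values, (a) holds if $v\ge0$ and (b) holds if $v\le0$, with $K^-$ and $K^+$ respectively in place of $K$.

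For nonincreasing $\varphi_i$ we have
$$V(x,z)+V(z,x)=\sum_i\big(\varphi_i(f_i(x))-\varphi_i(f_i(z))\big)\operatorname{sgn}\big(f_i(z)-f_i(x)\big)\ge0.$$
As $\psi$ is odd and nondecreasing, this gives $K(x,z)+K(z,x)\ge0$. Every finite $q$ therefore satisfies $\sup_xK^+(x,q)\ge K(q,q)\ge0$, so $v\ge0$.

For nondecreasing $\varphi_i$ we obtain in the same way $\inf_zK^-(p,z)\le K(p,p)\le0$, so $v\le0$. $\square$

Thus giving more weight to an objective when its value is good leads to minimal lotteries, and giving it more weight when its value is bad leads to nondominated ones. Under the hypotheses of Theorem 4.2 one may take $\varepsilon=0$ if infinite supports are allowed.

For equal weights and $\psi=\operatorname{sgn}$, the function $K$ is the payoff of the spatial voting game. Two candidates choose positions $x,z\in S$, voter $i$ prefers the smaller value of $f_i$, and the candidate with more votes wins.

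**Corollary 5.2.** *Let $n,m\ge2$, and let $f$ and $S$ be as in Assumption 2.1. Suppose that $f$ is regular, or that $f_i(x)=\|x-a_i\|^2$ with distinct points $a_i$, no three collinear. Then the spatial voting game has value $0$ under every Borel rule for indifferent voters, and both candidates have finite $\varepsilon$-optimal strategies for every $\varepsilon>0$.*

*Proof.* Apply Theorem 3.3 or 4.1 with $r=1$. Constant weights are both nonincreasing and nondecreasing, so the preceding proof gives $v=0$. $\square$

In the Euclidean plane the optimum is attained.

**Theorem 5.3.** *Let $m\ge3$ be odd, let $a_1,\dots,a_m\in\mathbb R^2$ have no three collinear, and let $f_i(x)=\|x-a_i\|^2$. Let $S$ be a compact convex set containing the $a_i$. Then there is an atomless lottery $\bar q$ such that $(\bar q,\bar q)$ is an equilibrium of the spatial voting game. This holds whether indifferent voters abstain or toss fair coins.*

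*Proof.* The Pareto optimal points lie in the convex hull of the $a_i$, so Corollary 5.2 applies and $v^-=v^+=0$. Since $K^+(x,z)=-K^-(z,x)$, we may take $\bar p=\bar q$ in (3).

Suppose that $\bar q$ has an atom $b$. We will change the Gaussian rule at $b$ so that $\nu_b$ still dominates $\gamma_b$ and
$$\Delta(b,b)=2\,\mathbb E_{\sigma\sim\nu_b}\operatorname{sgn}\Big(\sum_j\sigma_j\Big)>0.\tag{9}$$
By (8), $\Delta$ then remains nonnegative everywhere. Its integral is positive because of the atom, which contradicts (5).

The lines $\langle a_j-b,\xi\rangle=0$, for $a_j\ne b$, divide the plane into open sectors. On each sector the odd function
$$M(\xi):=\sum_{j:\,a_j\ne b}\operatorname{sgn}\langle a_j-b,\xi\rangle$$
is constant.

First let $b\notin\{a_1,\dots,a_m\}$. Then $M$ takes odd values, so some sector with $M<0$ is adjacent to one with $M>0$. At most two signs change between them, because no three $a_j$ are collinear. Since $M$ increases, no sign decreases. Replace the sign vector of the first sector by that of the second. The new distribution dominates $\gamma_b$ and satisfies (9).

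Now let $b=a_i$. Then $M$ takes even values and changes by exactly $2$ between adjacent sectors. On the way from a positive to a negative value we find a sector $\Gamma$ with $M=0$ whose neighbors have $M=2$ and $M=-2$. Thus both $\Gamma$ and $-\Gamma$ have a neighbor with $M=2$.

For $\xi\in\Gamma\cup(-\Gamma)$, use the sign vector of that neighbor. It is componentwise at least the original one, and its entries, including $\sigma_i=-1$, sum to $1$. On the complementary event, which is invariant under $\xi\mapsto-\xi$, keep the Gaussian rule. There the vectors $(\pi')^+$ and $(\pi')^-$ have opposite sums, because the single secured index cancels the index $i$. So the new distribution again dominates $\gamma_b$ and satisfies (9).

Hence $\bar q$ is atomless. Fix $x\in S$. Two circles with different centers meet in at most two points, so $\bar q$-almost every $z$ satisfies $z\ne x$ and $|T(x,z)|\le1$.

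If exactly one voter is indifferent, that voter's sign is fair under $\gamma_x$. The margin $k$ among the other voters is even, and therefore
$$\tfrac12\big(\operatorname{sgn}(k+1)+\operatorname{sgn}(k-1)\big)=\operatorname{sgn}(k).$$
So for $\bar q$-almost every $z$, the payoffs under abstention and under coin tossing both equal $\mathbb E_{\sigma\sim\gamma_x}K^\sigma(x,z)$. By (4), the payoff of $x$ against $\bar q$ is at most $0$. Both payoffs are antisymmetric, so $(\bar q,\bar q)$ is an equilibrium. $\square$

## 6 Outlook

Outside Theorems 4.2 and 5.3 we have not shown that optimal lotteries are attained. For Euclidean majority voting with $n\ge3$, the difficulty is that an atomless lottery may still give positive mass to the intersection of two indifference spheres. With variable weights, the score $\psi=\operatorname{sgn}$ creates additional discontinuities where the winning coalitions change, and our proofs do not cover these. For image registration, the main remaining tasks are to admit nonconvex similarity measures and active constraints, and to compute the lotteries.
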